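# The Approximability of Integral Inverse Optimization with Sparse {0,1} Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In *integral inverse polyhedral optimization*, the input is a polytope in $\mathbb R^n$ and an explicit list of some of its vertices. The task is to find a positive, integral cost vector of least $\ell_\infty$ norm under which exactly these vertices are optimal. For $\{0,1\}$ constraint matrices with at most $k$ ones per column and $r$ ones per row, Ahmadian, Bhaskar, Sanità and Swamy (ESA 2018) gave additive guarantees of $k-1$ for maximization and $k$ for minimization. They also stated a multiplicative guarantee of $\widetilde O(\sqrt{\min\{r,k\}})$.

Assuming $P\ne NP$, we determine the approximability exactly for every fixed $k\ge3$: *the best ratio is $(k+1)/2$, and the best additive error is $k-1$*. The lower bounds hold with $r=3$ and a single prescribed vertex, where it is *NP*-hard to decide whether the optimum is $2$ or $k+1$. So the stated square-root guarantee cannot be achieved in polynomial time unless $P=NP$.

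When $k$ is unrestricted, row sparsity $3$ is *NP*-hard to approximate within $n^\delta$ for a constant $\delta>0$, whereas row sparsity $2$ admits a $2$-approximation. These hardness proofs are elementary. Using a theorem from a recent preprint of Hair and Sahai, we also show that general $\{0,1\}$ matrices admit no $n^{1-\epsilon}$-approximation unless $P=NP$, while ratio $n$ is achievable. All our algorithms assume that the instance is feasible.

**Keywords and phrases** Inverse optimization, Hardness of approximation, Sparse linear programs, Polyhedral theory, Linear codes

## 1 Introduction

Suppose that a planner posts a price for each of $n$ activities, and a contractor responds by solving a linear program in which every activity draws on at most $k$ resources. The planner wants one particular plan to be the contractor's only optimal response. Prices must be positive integers, and the largest should be as small as possible. If the plan can be enforced at all, then prices of size $O(k)$ suffice: roughly, one prices each activity by the number of binding constraints in which it appears. Can an efficient algorithm do better on instances where much smaller prices exist?

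This is the *integral inverse polyhedral optimization* problem of Ahmadian, Bhaskar, Sanità and Swamy [1]. It is called IMin-Poly or IMax-Poly according to the sense of the underlying linear program. For a $\{0,1\}$ constraint matrix with column sparsity $k$ and row sparsity $r$, Theorem 9 of [1] states three guarantees:

- (a) additive error $k-1$ for IMax-Poly;
- (b) additive error $k$ for IMin-Poly;
- (c) for both problems, the ratio
$$\min\Big\{k+O(1),\ O\big(\sqrt{r\log n}\big),\ O\big(\sqrt{k\min\{\log (kr),\log n\}}\big)\Big\}.$$

No lower bounds in terms of $k$ or $r$ are given there.

**Our contributions and results.** We determine how far these guarantees can be improved. We work in the explicit model of [1], in which the prescribed vertices are listed. Table 1 summarizes the results.

**Table 1** Results for $\{0,1\}$ matrices, for both IMin-Poly and IMax-Poly. Algorithms assume a feasible instance. In the rows involving $k$, it is any fixed integer $k\ge 3$.

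| Setting | Achievable in polynomial time | Not achievable unless $P=NP$ |
|---|---|---|
| Column sparsity $k$ | ratio $(k+1)/2$ | any smaller ratio, even if $r=3$ |
| Column sparsity $k$ | additive $k-1$ (for IMax-Poly, [1]) | additive $k-2$, even if $r=3$ |
| Row sparsity $2$ | ratio $2$ | — |
| Row sparsity $3$ | ratio $n$ | ratio $n^{\delta}$, for some $\delta>0$ |
| No sparsity bound | ratio $n$ | ratio $n^{1-\epsilon}$ (using [10]) |
| Distance objective, column sparsity $k$ | ratio $k+1$ (max), $k+2$ (min) [1] | any ratio below $k$, even if $r=3$ |
| $\ell_p$ objective, fixed $p$, column sparsity $k$ | ratio $k+1$ (max), $k+2$ (min) [1] | ratio $k/48$ |

- Our main result (Theorem 5) is that it is *NP*-hard to distinguish optimum $2$ from optimum $k+1$, for every $k\ge 3$ and with $r=3$. Assuming $P\neq NP$, guarantee (a) is therefore optimal, and guarantee (b) can be improved by exactly one. For IMin-Poly, the optimal algorithm merely tries the all-ones vector and otherwise adds up binding constraints.

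- The same theorem shows that guarantee (c), read as a polynomial-time approximation guarantee, *fails unless $P=NP$*. For $r=3$ it would give the ratios $O(\sqrt{k\log k})$ and $O(\sqrt{\log n})$, against our lower bounds of $(k+1)/2$ and $n^\delta$. Remark 9 describes a possible source of the discrepancy.

- In Section 4 we obtain the optimal exponent in terms of the dimension. In Section 5 we show that three is the least row sparsity for which the hardness grows with $k$. Section 6 treats the other objectives considered in [1].

The hardness comes from the interaction of uniqueness and integrality. Uniqueness requires certain dual multipliers to be *strictly* positive. Integrality of the costs confines the fractional parts of the multipliers to a group, and we can make this group encode any linear code over a prime field $\mathbb F_q$ with $q$ odd. A multiplier with a small positive residue can be tiny, while a multiplier with residue zero must be at least $1$. We show that it is hard to distinguish codes containing a word whose entries are all small and positive from codes in which every word has a zero.

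**Related work.** With real costs and no uniqueness requirement, inverse linear programming in the $\ell_\infty$ norm is itself a linear program [2]. Frank and Murota [7] give min-max formulas for integral inverse problems over box-TDI polyhedra. Hardness results are known when the forward problem is an integer program [5], and when the right-hand side may vary [4]. In our setting the forward problem is a linear program and only its costs vary.

The closest lower bounds that we know concern multicommodity inverse shortest paths with integral lengths. Bley [3] proved a factor of $9/8$, and [1] improved it to $3/2$. We know of no earlier lower bound for IMin-Poly or IMax-Poly that grows with the sparsity or the dimension.

The authors of [1] point out that their problem resembles the shortest vector problem. Polynomial-factor hardness for lattice and coding problems was established recently by OpenAI, by Song, and by Hair and Sahai; see [9, 10] for these results and their history. Those reductions, like the earlier one of Dinur, Kindler, Raz and Safra [6], decode a solution from sparse tables of local values. Our Lemma 6 is a simple nonnegative instance of that idea, which uses fingerprinting modulo primes [12] and consistent marginals in the style of Sherali and Adams [14]. Lemma 7 begins with Thue's classical pigeonhole argument.

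## 2 Definitions, notation, and preliminaries

We write $[m]=\{1,\dots,m\}$ and $y(S)=\sum_{i\in S}y_i$. The indicator vector of a set $S$ is $\chi_S$, and $\chi_e$ is a unit vector. For $z\in\mathbb F_q$, let $\langle z\rangle$ be its representative in $\{1,\dots,q\}$. Note that $\langle 0\rangle=q$.

**Inverse polyhedral optimization.** An instance of IMin-Poly consists of a polytope
$$\mathcal P=\{x\in\mathbb R^E: A_1x=b_1,\ A_2x\ge b_2,\ x\ge0\}$$
and a nonempty list $X$ of its vertices. In IMax-Poly the inequalities are $A_2x\le b_2$. The rows $a_i$ of $A_1$ and $A_2$ together form a $\{0,1\}$ matrix $A$ with $n=|E|$ columns. It has *column sparsity $k$* if each column has at most $k$ ones, and *row sparsity $r$* if each row has at most $r$ ones.

A vector $c\in\mathbb Z^E$ is *feasible* if $c\ge\mathbf 1$ and $X$ is exactly the set of vertices minimizing (respectively, maximizing) $c^Tx$ over $\mathcal P$. We denote by $\mathrm{OPT}$ the least $\ell_\infty$ norm of a feasible vector. Put $\theta=1$ for IMin-Poly and $\theta=-1$ for IMax-Poly.

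We consider only instances that have a feasible vector. Then $X$ is the vertex set of a face $F$. Let $J$ be the set of rows tight on all of $X$, and let $Z$ be the set of coordinates vanishing on all of $X$. The following is strict complementary slackness (see, e.g., [13]).

▶ **Claim 1.** *The optimal face for $c$ is $F$ iff $c=\sum_{i\in J}y_ia_i+\theta\sum_{e\in Z}s_e\chi_e$, where $s_e>0$ for all $e\in Z$ and $y_i>0$ for all inequality rows $i\in J$.*

**Sum systems.** A *sum system* consists of a nonsingular matrix $B\in\{0,1\}^{m\times m}$ and nonempty sets $T_1,\dots,T_s\subseteq[m]$, called *groups*. We identify each column of $B$ with its support, and require every column to contain an index outside $T:=\bigcup_jT_j$. A *solution* is a vector $y\in\mathbb R^m$ such that $B^Ty$ is integral and $y_i>0$ for all $i\in T$.

A sum system defines an instance of each inverse problem, of dimension $m+2s$. The variables are $x\in\mathbb R_+^m$ and $f,g\in\mathbb R_+^s$, and the constraints are
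$$(Bx)_i=b_i\quad (i\notin T),\qquad \theta\Big((Bx)_i+\sum_{j:\,i\in T_j}g_j-b_i\Big)\ge0\quad(i\in T),\qquad f_j+g_j=1\quad(j\in[s]).$$
The list $X$ consists of a single point $\hat x$. It is $(x,f,g)=(\mathbf 1,\mathbf 1,\mathbf 0)$ for IMin-Poly and $(\mathbf 1,\mathbf 0,\mathbf 1)$ for IMax-Poly. We choose $b$ so that every row is tight at $\hat x$. Each variable occurs in an equation with nonnegative coefficients, so the feasible region $\mathcal P$ is a polytope.

▶ **Lemma 2.** *In both instances, $\hat x$ is a vertex. A positive integral vector $c=(c^x,c^f,c^g)$ is feasible iff $y:=(B^T)^{-1}c^x$ is a solution and*
$$c^g_j>c^f_j+y(T_j)\qquad\text{for all }j\in[s].\tag{1}$$

**Proof.** For a point of $\mathcal P$, let $\sigma_i\ge0$ be the slack of row $i\in[m]$, so that $\sigma_i=0$ for $i\notin T$. Put $h=g$ for IMin-Poly and $h=f$ for IMax-Poly. The constraints give
$$B(x-\mathbf 1)=\theta\Big(\sigma-\sum_jh_j\chi_{T_j}\Big),$$
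and $(f_j,g_j)$ differs from its value at $\hat x$ by $\theta h_j(-1,1)$. Thus $(\sigma,h)$ determines the point, and $\hat x$ is the vertex with $(\sigma,h)=0$. Conversely, every sufficiently small nonnegative $(\sigma,h)$ with $\sigma$ supported on $T$ comes from a point of $\mathcal P$. Since $c^x=B^Ty$,
$$\theta\, c^T\big((x,f,g)-\hat x\big)=\sum_{i\in T}y_i\sigma_i+\sum_j\big(c^g_j-c^f_j-y(T_j)\big)h_j .$$
So $\hat x$ is the unique optimum iff all coefficients on the right are positive. ◀

Taking $y=\mathbf 1$ shows that these instances always have a feasible vector.

**Circuits.** We build sum systems from *circuits*. A circuit is a sequence of nodes, each of which is an *input* or a *gate*. A gate $i$ has a possibly empty set $S_i$ of earlier nodes, its *predecessors*, and computes *minus* their sum. Thus every node $i$ computes an integral linear form $\ell_i$ in the inputs. Negating, copying, adding and doubling each take $O(1)$ gates with at most two predecessors.

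We designate as many *check nodes* as there are inputs, and require their forms to be linearly independent. An *output node* is a gate that has exactly one predecessor, is not a check node, and is not a predecessor of any gate.

The matrix $B$ of the circuit has one row per node. It has a column $\{i\}\cup S_i$ for each gate $i$, and a column $\{i\}$ for each check node $i$.

▶ **Claim 3.** *The matrix $B$, with any groups of output nodes, is a sum system. Let $\xi$ be the restriction of a vector $y$ to the inputs. Then $B^Ty$ is integral iff $y_i\equiv\ell_i(\xi)\pmod 1$ for every node $i$, and $\ell_i(\xi)\in\mathbb Z$ for every check node $i$.*

**Proof.** The equivalence follows by induction along the circuit. The matrix $B$ is square. If $B^Ty=0$, the same induction gives $y_i=\ell_i(\xi)$ for all $i$, and all check forms vanish at $\xi$. Hence $\xi=0$ and $y=0$, so $B$ is nonsingular. Finally, an output node lies only in its own column. That column also contains its predecessor, which is not an output node. ◀

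## 3 The threshold for column sparsity $k$

The following two theorems together determine the best polynomial-time guarantees in terms of $k$.

▶ **Theorem 4.** *For feasible instances of* IMin-Poly *and* IMax-Poly *with a $\{0,1\}$ matrix of column sparsity $k$, one can find in polynomial time a feasible $c$ with*
$$\|c\|_\infty\le\min\Big\{\mathrm{OPT}+k-1,\ \tfrac{k+1}2\,\mathrm{OPT},\ n\cdot\mathrm{OPT}\Big\}.$$

▶ **Theorem 5.** *For every fixed $k\ge3$, and for both* IMin-Poly *and* IMax-Poly*, it is NP-hard to distinguish $\mathrm{OPT}=2$ from $\mathrm{OPT}=k+1$. This holds for $\{0,1\}$ matrices of column sparsity $k$ and row sparsity $3$, with right-hand sides in $\{1,2,3\}$ and with $X$ a single $\{0,1\}$ vertex.*

*Moreover, there is a constant $\delta>0$ such that, with row sparsity $3$ and unrestricted $k$, both problems are NP-hard to approximate within $n^\delta$.*

We prove Theorem 4 in Section 3.1, and Theorem 5 by three reductions in Sections 3.2–3.4.

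### 3.1 The algorithms

**Proof of Theorem 4.** By Claim 1, we can test by linear programming whether $c=\mathbf 1$ is feasible. So assume that $\mathrm{OPT}\ge2$. Then $\mathrm{OPT}+k-1\le\frac{k+1}2\mathrm{OPT}$ and $2n\le n\cdot\mathrm{OPT}$. It therefore suffices to find feasible vectors of norm at most $\mathrm{OPT}+k-1$ and at most $2n$, and to return the better one.

Choose $J'\subseteq J$ indexing a basis of the span of $\{a_i:i\in J\}$, and put $d=\sum_{i\in J'}a_i$. Then $0\le d_e\le\min\{k,n\}$ for all $e$. A point of $\mathcal P$ lies in $F$ iff it vanishes on $Z$ and is tight for the rows in $J'$. Applying Claim 1 to any feasible vector shows that $d_e\ge1$ for every $e\notin Z$. For IMax-Poly it also shows that $d_e\ge 1$ for every $e\in Z$.

For IMin-Poly, the vector $d+\chi_Z$ is therefore feasible. Its norm is at most $\min\{k,n\}+1$, which meets both bounds.

For IMax-Poly, the vector $2d-\sum_{e\in Z}(2d_e-1)\chi_e$ is feasible and has norm at most $2n$. The additive bound is Theorem 9(a) of [1], and we include a proof by dual rounding for completeness. Let $A_J$ consist of the rows in $J$. Find the least integer $\lambda\ge1$ for which some real $y\in\mathbb R^J$, positive on the inequality rows, satisfies
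$$1\le (A_J^Ty)_e\le\lambda\quad(e\notin Z),\qquad (A_J^Ty)_e>1\quad(e\in Z).$$
By Claim 1, $\lambda\le\mathrm{OPT}\le 2n$. Set $c_e=(A_J^T\lceil y\rceil)_e$ for $e\notin Z$, and $c_e=1$ for $e\in Z$. This vector is feasible by Claim 1, and its entries are integers smaller than $\lambda+k$. ◀

### 3.2 Linear systems without small positive values

A *three-term system* is a set of equations of the forms $x_u=x_v+x_w$, $x_v=0$ and $x_v=1$.

▶ **Lemma 6.** *Given a Subset Sum instance and an integer $t\ge1$, one can construct, in time polynomial in $t$ and the instance size, a three-term system with the following properties.*

*(i) If the instance is solvable, the system has a $\{0,1\}$ solution.*

*(ii) If the system has a nonnegative real solution whose nonzero values are all at least $1/t$, the instance is solvable.*

**Proof.** Let the instance have positive integers $w_1,\dots,w_N$ and target $w^*$. Let $W$ be the bit length of $w^*+\sum_jw_j$, and let $\Pi$ consist of the first $2t^2W$ primes. A set of at most $2t$ integers in $[0,2^W)$ has fewer than $2t^2$ positive differences, each with fewer than $W$ prime factors. So some prime in $\Pi$ *separates* the set, that is, gives its elements distinct residues.

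Let $\mathcal M$ be the set of products of one, two or three distinct primes of $\Pi$. For each $\mu\in\mathcal M$, we send a unit flow through the dynamic program for Subset Sum modulo $\mu$, and we require these flows to agree. Formally, for each $z\in\mathbb Z_\mu$ there are variables $u_{j,\mu}(z)$ for $0\le j\le N$, and variables $v^0_{j,\mu}(z),v^1_{j,\mu}(z)$ for $j\in[N]$. We fix $u_{0,\mu}$ and $u_{N,\mu}$ to be the indicator vectors of $0$ and of $w^*\bmod \mu$, respectively. We also impose
$$u_{j-1,\mu}(z)=v^0_{j,\mu}(z)+v^1_{j,\mu}(z),\qquad u_{j,\mu}(z)=v^0_{j,\mu}(z)+v^1_{j,\mu}(z-w_j),\tag{2}$$
$$u_{j,\mu}(z)=\sum_{z'\in\mathbb Z_{\mu'}:\ z'\equiv z\ (\mathrm{mod}\ \mu)}u_{j,\mu'}(z')\qquad(\mu,\mu'\in\mathcal M,\ \mu\mid\mu',\ \mu\ne\mu').\tag{3}$$
We split each equation (3) into three-term equations by introducing its partial sums. The system has polynomial size.

For (i), place the flow on the residues of the partial sums of a solution. Each sum in (3) then has at most one nonzero term, so the auxiliary variables also lie in $\{0,1\}$.

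For (ii), let $U_{j,\mu}$ be the support of $u_{j,\mu}$. By (2), the entries of $u_{j,\mu}$ sum to $1$, so $|U_{j,\mu}|\le t$. By nonnegativity, (2) and (3) give
$$U_{j,\mu}\subseteq U_{j-1,\mu}+\{0,w_j\},\qquad U_{j,\mu}=U_{j,\mu'}\bmod\mu\quad\text{whenever }\mu\mid\mu'.$$
We show by induction on $j$ that there is a set $S_j$ of at most $t$ subset sums of $w_1,\dots,w_j$ such that
$$U_{j,\mu}\subseteq S_j\bmod\mu\qquad\text{for all }\mu\in\mathcal M\text{ with at most two prime factors.}\tag{4}$$

Take $S_0=\{0\}$. Given $S_{j-1}$, the set $S'=S_{j-1}+\{0,w_j\}$ has at most $2t$ elements and satisfies (4) in place of $S_j$. Choose $\pi\in\Pi$ separating $S'$, and put
$$S_j=\{s\in S': s\bmod\pi\in U_{j,\pi}\}.$$
Then $|S_j|\le t$. To verify (4), let $z\in U_{j,\mu}$, and lift it to some $z'\in U_{j,\mathrm{lcm}(\mu,\pi)}$. For each prime $p\mid\mu$, the residue of $z'$ modulo $\mathrm{lcm}(p,\pi)$ lies in $U_{j,\mathrm{lcm}(p,\pi)}$. It is therefore the residue of some $s_p\in S'$. All the $s_p$ are congruent to $z'$ modulo $\pi$, so they are one and the same element $s$, and $s\in S_j$. Hence $z\equiv s\pmod\mu$, as required.

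Finally, choose $\pi\in\Pi$ separating $S_N\cup\{w^*\}$. Since $w^*\bmod\pi\in U_{N,\pi}$, (4) gives $w^*\in S_N$. ◀

### 3.3 Nowhere-zero codewords

▶ **Lemma 7.** *Given a Subset Sum instance and an integer $k\ge3$, one can construct, in time polynomial in $k$ and the instance size, an odd prime $q$ and a generator matrix of a linear code $C\subseteq\mathbb F_q^L$ with the following properties.*

*(i) If the instance is solvable, some $z\in C$ has $\langle z_j\rangle\le q/k$ for all $j\in[L]$.*

*(ii) Otherwise, every $z\in C$ has a zero coordinate.*

**Proof.** Apply Lemma 6 with $t=2k$. Choose a prime $q$ with $2t^3<q\le4t^3$, and put $R=\lfloor q/k\rfloor$. Note that $R\ge\sqrt q$. Make the system homogeneous by replacing every equation $x_v=1$ with $x_v=\tau$, for a new variable $\tau$. Let $C$ be the image of its solution space over $\mathbb F_q$ under the linear map with coordinates
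$$\alpha x_v+\beta(\tau-x_v)\qquad\text{for all variables }x_v\text{ and all }\alpha,\beta\in[R].\tag{5}$$
For a $\{0,1\}$ solution with $\tau=1$, each coordinate equals $\alpha$ or $\beta$. This proves (i).

For (ii), suppose that all coordinates (5) are nonzero for some solution $(x,\tau)$. We show that the instance is solvable. Taking $\alpha=\beta=1$ shows that $\tau\ne0$, so we may scale to $\tau=1$.

We claim that each $x_v$ equals $a/d$ in $\mathbb F_q$, for some integers $0\le a\le d$ with $1\le d<t$. Since $(\lfloor\sqrt q\rfloor+1)^2>q$, the pigeonhole principle gives integers $(\alpha_0,\beta_0)\ne(0,0)$, of absolute value less than $\sqrt q$, such that
$$\alpha_0x_v+\beta_0(1-x_v)=0\quad\text{in }\mathbb F_q.$$
They are not both positive or both negative, since a coordinate (5) would then vanish. After changing signs and dividing by the greatest common divisor, we may assume that $(\alpha_0,\beta_0)=(b,-a)$ with coprime integers $0\le a,b<\sqrt q$. Put $d=a+b$. Then $1\le d<2\sqrt q<q$, and in $\mathbb F_q$ we have
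$$x_v=a/d,\qquad 1-x_v=b/d.$$

Suppose that $d\ge2k$. As $\gcd(a,d)=1$, there is an integer $i$ with $ai\equiv q\pmod d$ and $|i|\le d/2<\sqrt q$. Define the integers
$$\beta=\frac{q-ai}{d},\qquad \alpha=\beta+i=\frac{q+bi}{d}.$$
Since $|ai|,|bi|<q$, we have $0<\alpha,\beta<2q/d\le q/k$, so $\alpha,\beta\in[R]$. But $\alpha a+\beta b=q$, so the corresponding coordinate (5) vanishes. This contradiction proves the claim.

Let $\tilde x_v\in[0,1]$ be the rational number $a/d$ obtained for $x_v$. Consider an equation $x_u=x_v+x_w$, and multiply $\tilde x_u-\tilde x_v-\tilde x_w$ by the product of the three denominators. The result is an integer divisible by $q$, of absolute value at most $2t^3<q$. So it is zero. The equations $x_v=0$ and $x_v=1$ lift in the same way. Thus $\tilde x$ is a nonnegative real solution whose nonzero values are at least $1/t$, and Lemma 6 (ii) applies. ◀

### 3.4 From codes to sparse polytopes

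The next lemma realizes an arbitrary code by a sparse sum system. To obtain the exact threshold, we must keep all auxiliary costs at most $2$.

▶ **Lemma 8.** *Given an odd prime $q$, a generator matrix of a code $C\subseteq\mathbb F_q^L$, and $k\ge3$, one can construct a sum system $(B;T_1,\dots,T_L)$, in time polynomial in $k$ and the input size, with the following properties.*

*(i) The groups are disjoint and have size $k-1$. The associated inverse instances have row sparsity $3$ and column sparsity $k$.*

*(ii) For every solution $y$, there is $z\in C$ with $y(T_j)\ge(k-1)\langle z_j\rangle/q$ for all $j$.*

*(iii) For every $z\in C$, there is a solution $y$ with $B^Ty\in\{1,2\}^m$ and $y(T_j)=(k-1)\langle z_j\rangle/q$ for all $j$.*

**Proof.** Let $G\in\{0,\dots,q-1\}^{L\times d}$ be a matrix whose columns span $C$. Build a circuit with inputs $\xi_1,\dots,\xi_d$ and at most two predecessors per gate. It has a check node computing $q\xi_a$ for each $a\in[d]$. For each $j\in[L]$, it has a group $T_j$ of $k-1$ output nodes computing $(G\xi)_j$. We modify this circuit in two steps.

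First, add an input $\rho$, and a check node computing $-2\rho$ from $\rho$ and a copy of $\rho$. Replace each original gate that has two predecessors $u,v$ by the four gates
$$u'=-(u+\rho),\qquad v'=-(v+\rho),\qquad w=-(u'+v'),\qquad w'=-w,$$
where $w'$ takes the place of the original gate. The form of each original node changes only by an integer multiple of $2\rho$, so the check forms are linearly independent. Moreover, every gate with two predecessors now has a predecessor whose form has an odd coefficient of $\rho$.

Second, suppose that a node $u$ is used several times, as a predecessor or as a check node. Attach a chain of negations to $u$, and assign the uses to distinct nodes at even distance from $u$ along the chain. Each node now lies in at most three columns of $B$: its own, that of the next node in its chain, and that of one use. Each column has at most three elements.

In the inverse instances, the row of an output node in $T$ has two ones, as does each row $f_j+g_j=1$. The column of $g_j$ has $|T_j|+1=k$ ones. This proves (i).

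Let $y$ be a solution, with input values $\xi$ and $\rho$. By Claim 3, $2\rho$ is an integer, and hence $q\xi$ is integral. So $z=G(q\xi)\bmod q$ is a codeword, and $y_i\equiv \langle z_j\rangle/q\pmod1$ for $i\in T_j$. Since $y_i>0$, we get $y_i\ge\langle z_j\rangle/q$. This proves (ii).

For (iii), write $z=G\zeta\bmod q$ with $\zeta$ integral. Evaluate the circuit at $\xi=\zeta/q$ and $\rho=1/2$, and let $y_i$ be the representative in $(0,1]$ of the value of node $i$ modulo $1$. By Claim 3, $y$ is a solution, and it has the required group sums. Each entry of $B^Ty$ is a positive integer that is at most the size of its column. A column of size three contains a node whose form has an odd coefficient of $\rho$. As $q$ is odd, the value of that node is not an integer, so the column sum is less than $3$. ◀

**Proof of Theorem 5.** Apply Lemmas 7 and 8 to a Subset Sum instance, and form either of the associated inverse instances. Every row is tight at the $\{0,1\}$ vertex $\hat x$, and $B$ has no zero row, so the right-hand sides lie in $\{1,2,3\}$. By (1), $\mathrm{OPT}\ge2$. Taking $y=\mathbf 1$, $c^f=\mathbf 1$ and $c^g=(k+1)\mathbf 1$ in Lemma 2 shows that $\mathrm{OPT}\le k+1$.

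Suppose that the instance is solvable. Lemma 7 (i) and Lemma 8 (iii) give a solution $y$ with $B^Ty\in\{1,2\}^m$ and $y(T_j)\le(k-1)/k<1$ for all $j$. By Lemma 2, the vector with $c^x=B^Ty$, $c^f=\mathbf 1$ and $c^g=2\cdot\mathbf 1$ is feasible. So $\mathrm{OPT}=2$.

Suppose that the instance is not solvable. Let $c$ be feasible, with corresponding solution $y$. By Lemma 7 (ii) and Lemma 8 (ii), some group has $y(T_j)\ge k-1$. Then (1) gives $c^g_j>k$. So $\mathrm{OPT}=k+1$.

The reduction runs in time polynomial in $k$ and the size $S$ of the Subset Sum instance. Taking $k=S\ge3$ gives $n\le S^{\kappa}$ for an absolute constant $\kappa$. The gap is then $(S+1)/2>\sqrt S\ge n^{1/(2\kappa)}$. ◀

▶ **Remark 9.** The proceedings version of [1] contains no proof of its Theorem 9(c), so we cannot point to a particular step that fails. The following observation may explain the conflict.

Section 4 of [1] takes a common denominator $K$ of the data and all vertices. Its separation routine requires every *point* of $\mathcal P$ with slack at least $1/K$ in a tight row to cost at least $1/K$ more than the optimum. This is stronger than requiring the same of every *vertex*.

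In our minimization instances, fix $i\in T$ and consider the edge at $\hat x$ along which only $\sigma_i$ grows. It contains a point with $\sigma_i=1/K$, whose excess cost is $y_i/K$. The routine therefore forces $y_i\ge1$ for all $i\in T$, and accepts only vectors of norm greater than $k$, even when $\mathrm{OPT}=2$. So on these instances the program that it solves is not a relaxation of the inverse problem.

## 4 General {0,1} matrices

Without a sparsity bound, the ratio $n$ in Theorem 4 has the optimal exponent. We use the following result from a preprint of Hair and Sahai. Nothing outside this section depends on it.

▶ **Theorem 10** ([10, Theorem 1.6]). *For every fixed $\eta\in(0,1)$, there is a deterministic polynomial-time algorithm that maps a 3-SAT formula to an integer matrix $H$ with $L$ columns and a positive integer $w$, such that the following holds over every field. If the formula is satisfiable, $\ker H$ contains a nonzero vector of Hamming weight at most $w$. Otherwise, every nonzero vector in $\ker H$ has weight greater than $L^{1-\eta}w$.*

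▶ **Theorem 11.** *Fix $\epsilon\in(0,1)$. Unless $P=NP$, neither* IMin-Poly *nor* IMax-Poly *has a polynomial-time $n^{1-\epsilon}$-approximation for $\{0,1\}$ matrices, even when $X$ is a single $\{0,1\}$ vertex.*

**Proof.** Apply Theorem 10 with $\eta=\epsilon/2$, and put $\gamma=L^{1-\eta}$. We may assume that $L$ exceeds any given constant, since otherwise we can decide the instance by enumeration over $\mathbb F_2$. Choose a prime $q$ with $L<q\le2L$, and put $h=\lceil\log_2q\rceil$. Let $C$ be the kernel of $H$ over $\mathbb F_q$. If $C=\{0\}$, the formula is unsatisfiable. Otherwise, compute $G\in\{0,\dots,q-1\}^{L\times d}$ whose columns form a basis of $C$ and which has a $d\times d$ identity submatrix.

We build one instance for each $j\in[L]$. Its circuit has inputs $\xi_1,\dots,\xi_d$, and first computes $2^\ell\xi_a$ for all $a\in[d]$ and $0\le\ell<h$. From these nodes it computes the check forms $q\xi_a$ and the forms $u_i=(G\xi)_i$ for $i\in[L]$. By binary expansion of the coefficients, each of these takes one gate with many predecessors, followed by a negation. All other gates have at most two predecessors. There is a single group $T$, consisting of $2hL$ output nodes that compute
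$$u_j+2^\ell u_i\quad\text{and}\quad u_j-2^\ell u_i\qquad(i\in[L],\ 0\le\ell<h).$$
Finally, add a new index $o$ to every column of $B$, and add the column $\{o\}$. The result is again a sum system, and its solutions are the old ones extended by an arbitrary integer $y_o$. The inverse instances have dimension $n=O(L\log L)$.

*Satisfiable formulas.* Take a nonzero $z\in C$ of weight at most $w$, and an index $j$ with $z_j\ne0$. Scale $z$ so that $z_j=1$. Write $z=G\zeta\bmod q$ with $\zeta\in\{0,\dots,q-1\}^d$. Because of the identity submatrix, $\zeta$ has weight at most $w$.

Evaluate circuit $j$ at $\xi=\zeta/q$. Take representatives modulo $1$ in $(0,1]$ on $T$ and in $[0,1)$ elsewhere, and put $y_o=1$. At most $wh$ of the nodes $2^\ell\xi_a$ have nonzero values. So every column sum lies between $1$ and $\max\{wh+2,4\}\le5wh$. The output nodes for an index $i$ with $z_i=0$ have value $1/q$, and hence
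$$y(T)\le2hw+2hL/q<4wh.$$
By Lemma 2, instance $j$ has $\mathrm{OPT}\le5wh$.

*Unsatisfiable formulas.* Since $C\ne\{0\}$, we have $\gamma w<L$. Consider any $j$ and any solution $y$. By Claim 3, there is $z\in C$ such that the values on $T$ are congruent to $(z_j\pm2^\ell z_i)/q$ modulo $1$. If $z=0$, they are all positive integers, and so $y(T)\ge 2hL>\gamma w$.

Otherwise, more than $\gamma w$ indices $i$ have $z_i\ne0$. For each such $i$, the number $2z_i/q$ is at distance at least $1/q$ from $\mathbb Z$. Doubling a number doubles its distance from $\mathbb Z$ as long as that distance is below $1/4$. Since $2^{h-1}/q\geq 1/2$, there is $\ell<h$ such that $2^{\ell+1}z_i/q$ is at distance at least $1/4$ from $\mathbb Z$. The two output values for $(i,\ell)$ are positive, and their difference is congruent to this number. So their sum is at least $1/4$.

In both cases $y(T)>\gamma w/4$. By (1), all $L$ instances have $\mathrm{OPT}>\gamma w/4$.

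For large $L$ we have $5wh\cdot n^{1-\epsilon}\le\gamma w/4$. Running an $n^{1-\epsilon}$-approximation on all $L$ instances would therefore decide satisfiability. ◀

## 5 Row sparsity two

The row sparsity in Theorem 5 cannot be lowered for large $k$, unless $P=NP$.

▶ **Theorem 12.** *There is a polynomial-time $2$-approximation for feasible instances of* IMin-Poly *and* IMax-Poly *with a $\{0,1\}$ matrix of row sparsity $2$ and arbitrary column sparsity.*

**Proof.** Form a list consisting of the nonzero rows $a_i$ with $i\in J$, the negatives of the equality rows among them, and the vectors $\theta\chi_e$ with $e\in Z$. By Claim 1, a positive integral vector is feasible iff it is a combination of this list with all coefficients strictly positive. After positive scaling, each vector in the list has the form $\pm(\chi_u+\chi_v)$, where possibly $u=v$.

Build a digraph with nodes $u^+,u^-$ for $u\in E$. For each listed vector $\chi_u+\chi_v$, add the two arcs $u^-v^+$ and $v^-u^+$. For each listed vector $-(\chi_u+\chi_v)$, add the reverses of these two arcs.

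Call an integral vector $h$ on the nodes *$\lambda$-good* if it is the net inflow vector of a real flow that is strictly positive on every arc, and
$$1\le h(u^+)\le\lambda,\qquad -\lambda\le h(u^-)\le-1\qquad\text{for all }u\in E.$$
If $c$ is feasible, put the coefficient of each listed vector on both of its arcs. This gives $h(u^\pm)=\pm c_u$, so an $\mathrm{OPT}$-good vector exists. Conversely, let $h$ be $\lambda$-good, and set $c_u=h(u^+)-h(u^-)$. Each arc contributes to $c$ its flow value times its listed vector. So $c$ is feasible, and $\|c\|_\infty\le2\lambda$.

It remains to find a $\lambda$-good vector for the least possible $\lambda$. This $\lambda$ is at most $2n$, by the proof of Theorem 4. An integral $h$ is the inflow vector of a strictly positive flow iff, for every weakly connected component $Q$,
$$h(Q)=0,\qquad h(U)\ge1\quad\text{for all }\emptyset\ne U\subsetneq Q\text{ with no arc leaving }U.\tag{6}$$
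Necessity holds because some arc enters each such $U$. Sufficiency follows from Hoffman's circulation theorem, with infinite capacities and with lower bounds equal to the reciprocal of the number of arcs.

The sets $U$ in (6) form a crossing family on $Q$, and the constant function $1$ is supermodular on crossing pairs. Hence (6) defines an integral base polyhedron whenever it is nonempty, and its intersection with an integral box is integral [8]. We can separate over (6) by minimum cuts: for each ordered pair of nodes of $Q$, find a set of least weight that has no leaving arc, contains the first node, and omits the second. The ellipsoid method [13] therefore finds a vertex of the intersection, which is $\lambda$-good, or shows that there is none. ◀

## 6 Other objectives

Theorem 13 of [1] treats two further objectives: the norm $\|c\|_p$, and the distance $\|c-c^{(0)}\|_\infty$ from a given integral vector $c^{(0)}$. For both, it gives ratio $k+1$ for IMax-Poly and $k+2$ for IMin-Poly. The linear dependence on $k$ is necessary in each case.

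▶ **Theorem 13.** *Fix $k\ge3$, and consider* IMin-Poly *or* IMax-Poly *with a $\{0,1\}$ matrix of column sparsity $k$.*

*(a) The distance version is NP-hard to approximate within any factor less than $k$, even with row sparsity $3$.*

*(b) For every fixed $p\in[1,\infty)$, the $\ell_p$ version, with unrestricted row sparsity, is NP-hard to approximate within $k/48$.*

**Proof.** For (a), take $c^{(0)}=\mathbf 1$ in the instances of Theorem 5. The optimum is then $1$ or $k$.

For (b), fix a prime $q>k$, and put $\eta=(k+1)^{-p}$. Håstad [11] showed that, given linear equations $\ell_e(x)=b_e$ over $\mathbb F_q$, it is *NP*-hard to distinguish the case that a $1-\eta$ fraction can be satisfied from the case that at most a $1/q+\eta$ fraction can be. Here $1/q+\eta\le1/2$.

Let $C$ be the image of the linear map that sends $(x,\tau)$ to the vector with coordinates
$$\tau+a\big(\ell_e(x)-b_e\tau\big)\qquad\text{for all equations }e\text{ and all }a\in\mathbb F_q .$$
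Apply Lemma 8, and repeat every group $m$ times. The number of groups is now $s\ge m$, and the column sparsity is still $k$.

In the first case, taking $\tau=1$ gives a codeword in which all but an $\eta$ fraction of the coordinates equal $1$. By Lemma 8 (iii) and Lemma 2, there is a feasible $c$ with $c^x\le2\cdot\mathbf 1$ and $c^f=\mathbf 1$. It has $c^g_j=2$ for the groups of those coordinates, and $c^g_j=k+1$ for the rest. Thus
$$\|c\|_p^p\le 2^pm+s\big(1+2^p+\eta(k+1)^p\big)\le6^ps .$$

In the second case, every codeword $z$ has $\langle z_j\rangle\ge q/2$ on at least a quarter of its coordinates. To see this, note that if $\ell_e(x)\ne b_e\tau$, then the coordinates belonging to $e$ take each value in $\mathbb F_q$ once, so at least half of them qualify. When $\tau\ne0$, this applies to at least half of the equations. When $\tau=0$, the coordinates belonging to any remaining equation are all zero, and they qualify because $\langle0\rangle=q$.

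By Lemma 8 (ii) and (1), every feasible $c$ then has $c^g_j>(k+1)/2$ for at least $s/4$ groups. Thus $\|c\|_p^p>\big(\tfrac{k+1}8\big)^ps$, and the ratio between the two cases exceeds $k/48$. ◀

Our lower bounds use inequality rows and the explicit model. They leave open the exact approximability for $k=2$, for systems consisting only of equations and nonnegativity constraints, and for polytopes all of whose vertices are $\{0,1\}$ vectors.
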